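# A SQUARE-ROOT LAW FOR EXACT EDGE PRESERVATION FROM GAUSSIAN MEASUREMENTS WITH THE LINEARLY INVOLVED GMC PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The smoother of Abe, Yamagishi and Yamada replaces the $\ell_1$ norm in total variation (TV) by a generalized minimax concave (GMC) penalty, whose matrix $B$ is chosen to keep the cost convex. We ask how many noisy Gaussian measurements it needs to preserve edges exactly, that is, to return the least-squares fit on the true edge set. Consider signals of length $n$ with at most $k\le n^{1-\epsilon}$ well-separated, sufficiently large jumps, and a sufficiently small fixed failure probability. For the best choice of parameters, the answer is $\Theta(\sqrt{nk\log 2k})$. An explicit $B$ attains this order. The lower bound covers every convexity-preserving choice that depends on the sensing matrix but not on the observation. In contrast, TV and the standard choice of $B$ fail with probability above $1/20$ on a single central edge whenever there are at most $n$ measurements.

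***Index Terms***— Signal recovery, generalized minimax concave penalty, total variation, oracle property, sample complexity

## 1. INTRODUCTION

A piecewise constant signal $x_\star\in\mathbb R^n$ can be estimated from $y=Ax_\star+\varepsilon\in\mathbb R^m$ by solving

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \frac12\|y-Ax\|^2+\mu\Psi_B(Dx),\qquad\mu>0,\tag{1}$$

where $(Dx)_j=x_{j+1}-x_j$ and $\Psi_B$ is Selesnick's GMC penalty [3]. The choice $B=O$ gives the TV smoother [4]. Abe, Yamagishi and Yamada [1, 2] characterized the convexity of (1), constructed a suitable $B$, and gave an algorithm for all convex instances. Their experiment with a $100\times128$ Gaussian matrix $A$ produced much sharper edges than TV.

Other constructions of $B$ appear in [5–7], and error bounds for GMC estimators in [8]. Exact recovery of edges has been studied for $A=I$. There TV creates false edges between jumps of equal sign [9, 10], and separable convexity-preserving penalties can remove them when the jumps are large [11].

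For Gaussian $A$, the closest results concern noiseless TV minimization. Up to logarithms, $\sqrt{nk}$ measurements are necessary and sufficient to recover all signals with $k$ jumps [12]. That lower bound uses clustered jumps: for a signal with well-separated jumps, $O(k\log^2n)$ measurements suffice [13]. Under noise, such results bound the error but do not identify the edge set.

This leaves a question about the experiment in [1]: *how many measurements does the edge-preserving smoother need to preserve edges exactly, if $B$ is chosen as well as possible?*

We show that, for at most $k\le n^{1-\epsilon}$ well-separated, sufficiently large jumps and a sufficiently small fixed failure probability, the answer is

$$m\asymp\sqrt{nk\log 2k}.\tag{2}$$

Theorem 1 attains (2) with a matrix built from two interlaced grids. Theorem 2 shows that no rule $A\mapsto(B,\mu)$ keeping (1) convex does better. Thus a square-root barrier reappears for the very signals for which [13] removed it. A new $B$ is needed to reach (2), because neither TV nor the matrix of [1] is reliable for any $m\le n$ (Proposition 3).

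Our starting point is the dual certificate method and the irrepresentable condition [14–16]. The matrix $B$ turns out to act on the certificate like a left preconditioner in the sense of [9, 17]. The main difficulty is the lower bound, since this preconditioner has of order $m^2$ parameters, all chosen after seeing $A$. The lower bounds in [18] concern a different family, in which the $\ell_1$ norm is composed with a matrix.

## 2. PRELIMINARIES

### 2.1. Notation

The letters $c,C$ denote positive absolute constants, which may change between occurrences. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean and Frobenius. The $j$th column of $X$ is $X_j$, and $X_S$ collects the columns indexed by $S$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_{>j}$ for the indicator of $\{j+1,\dots,n\}$.

The *edges* of $x$ are the elements of $S=\operatorname{supp}(Dx)$, and its *jumps* are the entries of $(Dx)_S$. Its *pattern* is $(S,s)$, where $s\in\{\pm1\}^S$ lists the signs of the jumps. Its *gaps* are the differences of consecutive elements of $S\cup\{0,n\}$.

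A *bridge pinned at $T$* is a random walk on $\{0,\dots,n\}$ with $\mathcal N(0,1)$ steps, conditioned to vanish on $T\cup\{0,n\}$. Its standard properties are collected in Fact 2 in the Appendix.

### 2.2. Linearly involved GMC penalty

For a matrix $B$ with $n-1$ columns,

$$\Psi_B(z):=\|z\|_1-\min_v\Big[\|v\|_1+\frac12\|B(z-v)\|^2\Big].$$

**Fact 1** ([1, Proposition 1], [2, Proposition 1]). *The cost in (1) is convex for all $y$ if and only if*

$$A^{\mathsf T}A\succeq\mu D^{\mathsf T}B^{\mathsf T}BD.\tag{3}$$

## 3. NUMBER OF MEASUREMENTS FOR EXACT EDGE PRESERVATION

### 3.1. Edge-preserving condition

Throughout, $m,n\ge3$, the entries of $A$ are i.i.d. $\mathcal N(0,1)$, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, with $\sigma>0$.

**Definition 1.** A *design* is a measurable rule $A\mapsto(B,\mu)$ satisfying (3). It may depend on $\sigma$ and on the signal class, but not on $y$ or $x_\star$.

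Let $x_\star$ have pattern $(S,s)$. The *oracle fit* minimizes $\|y-Ax\|$ subject to $\operatorname{supp}(Dx)\subset S$. The model *locates* the edges if some minimizer of (1) has pattern $(S,s)$. It *preserves* the edges if the oracle fit is such a minimizer.

Preservation is the oracle property that motivates nonconvex penalties [19]: the edges are in the right places and their heights are not shrunk.

Put $d:=m-1$. Let the columns of $U\in\mathbb R^{m\times d}$ be an orthonormal basis of $(A\mathbf 1)^\perp$, chosen as a function of $A\mathbf 1$. Define

$$X_j:=U^{\mathsf T}A\mathbf 1_{>j},\qquad X:=[X_1,\dots,X_{n-1}],\qquad X_0=X_n=0.$$

**Proposition 1.**

*(a) With $z=Dx$, problem (1) reduces to minimizing $\frac12\|U^{\mathsf T}y-Xz\|^2+\mu\Psi_B(z)$.*

*(b) Condition (3) holds if and only if*

$$Q:=\mu B^{\mathsf T}B=X^{\mathsf T}MX\quad\text{for some }O\preceq M\preceq I_d.$$

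*If $B$ has maximal rank, meaning $\operatorname{rank}B=\operatorname{rank}X$, one can take $M\succ O$.*

*(c) The rows of $X$ are independent bridges pinned at $\emptyset$.*

The Schur complement used in [1, Proposition 2] equals $X^{\mathsf T}X$. That construction is therefore $M=\theta I$ with $\theta\in[0,1]$. We call it the *standard design*; $\theta=0$ is TV.

**Definition 2.** A matrix $M\succeq O$ *certifies* $(S,s)$ if $Q=X^{\mathsf T}MX$ has $Q_{SS}\succ O$ and the vectors

$$\beta:=Q_{SS}^{-1}s,\qquad u:=MX_S\beta,\qquad p:=X^{\mathsf T}u\tag{4}$$

satisfy $|p_j|<1$ for all $j\notin S$. Note that $p_S=s$.

**Proposition 2.** *Let $x_\star$ have pattern $(S,s)$ with $1\le|S|\le m-2$. Let $\hat z$ be the difference vector of the oracle fit, and $\hat r:=U^{\mathsf T}y-X\hat z$. For almost every $A$ the following hold, with probabilities taken over $\varepsilon$.*

*(a) Suppose that $M$ certifies $(S,s)$ and*

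$$s_i\hat z_i>\mu|\beta_i|\ \ (i\in S),\qquad|\langle X_j,\hat r\rangle|<\mu(1-|p_j|)\ \ (j\notin S).\tag{5}$$

*Then the edges are preserved and the minimizer is unique.*

*(b) Suppose that $s\notin\operatorname{ran}Q_{SS}$, or that $Q_{SS}\succ O$ and $M$ does not certify $(S,s)$. Then the edges are preserved with probability at most $1/2$.*

*(c) If $M\succ O$, the probability of locating the edges without preserving them tends to $0$ as all jump sizes tend to infinity. If $B=O$ and $I_d$ does not certify $(S,s)$, the edges are located with probability at most $1/2$.*

**Proposition 3** (Failure of the standard design). *For any $\theta(A)$ and $\mu(A)$, the standard design fails to preserve the edges with probability at least*

*(a) $\frac14-\sqrt{m/(8\pi n)}$, which exceeds $\frac1{20}$ for $m\le n$, if $S=\{\lfloor(n-1)/2\rfloor\}$;*

*(b) $\frac14$, if $|S|\le m-2$ and two consecutive edges, at distance at least $2$, have the same sign.*

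*The same bounds hold for the lower limit of the probability of failing to locate the edges, as all jump sizes tend to infinity.*

### 3.2. How to choose $B$

A certificate $p$ must have a cusp at every edge, steep enough to dominate the fluctuations caused by $A$. We create such cusps by forcing $p$ to vanish nearby. Two grids are used so that every edge is away from at least one of them.

**Algorithm 1** (Two-grid design). Given $A$, $\mu>0$ and an integer $b\ge1$:

1. Split the rows of $X$ into blocks $X^{(0)}$ and $X^{(1)}$ with $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ rows.
2. For $e\in\{0,1\}$, let $T_e:=\{0<j<n: j\equiv eb\pmod{2b}\}$.
3. Let $M_e$ be the orthogonal projection onto $\{X^{(e)}_j:j\in T_e\}^\perp$.
4. Return $B:=\mu^{-1/2}MX$, where $M:=\operatorname{diag}(M_0,M_1)$.

This $B$ satisfies (3) by Proposition 1, so the splitting algorithm of [1, 2] applies to it.

**Theorem 1** (Sufficient number of measurements). *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, $\delta\in(0,1/2]$ and $L:=\log(2k/\delta)$, and let $b$ be an integer with*

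$$\frac{4n}{m}\le b\le\frac{m}{C_0kL}.\tag{6}$$

*Let $x_\star$ have between $1$ and $k$ edges and all gaps in $[4b,\bar\ell]$. Assume that*

$$\mu\ge C_0\sigma\sqrt{mL}\,\big(b+\sqrt{\bar\ell}\big),\qquad\min_{i\in S}|(Dx_\star)_i|\ge\frac{100\mu}{mb}.\tag{7}$$

*Then, with probability at least $1-\delta$, the two-grid design preserves the edges and (1) has a unique minimizer.*

The signs are arbitrary, so staircases are included. The required jump size is also nearly optimal. Suppose that all gaps are of order $n/k$, $m\asymp\sqrt{nkL}$ and $b\asymp n/m$. With the smallest permitted $\mu$, (7) asks for jumps of order $\sigma L/\sqrt m$. No estimator can reliably locate jumps of size $h=o(\sigma/\sqrt m)$, because moving one edge by one sample has Kullback–Leibler divergence $mh^2/(2\sigma^2)$.

### 3.3. A lower bound for all designs

Let $\mathcal C_k(h)$ be the set of signals with between $1$ and $k$ edges, all gaps at least $n/(10k)$, and all jumps of modulus at least $h$.

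**Theorem 2** (Necessary number of measurements). *There are absolute constants $c,\delta_0>0$ with the following property. Let $1\le k\le n/20$ and $h>0$. Suppose that some design preserves the edges of each $x_\star\in\mathcal C_k(h)$ with probability at least $1-\delta_0$. Then*

$$m\ge c\sqrt{nk\log\big(2\min\{k,n/k\}\big)}.$$

*If $B$ is almost surely either zero or of maximal rank, the conclusion also holds with "locates" in place of "preserves".*

The hypothesis concerns one signal at a time, and the bound does not improve as $h/\sigma\to\infty$.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and $\delta\in(0,\delta_0]$. For large $n$ and $1\le k\le n^{1-\epsilon}$, consider the least $m$ for which there are an $h$ and a design that preserves the edges of each signal in $\mathcal C_k(h)$ with probability at least $1-\delta$. This $m$ is $\Theta(\sqrt{nk\log2k})$, with constants depending only on $\epsilon$ and $\delta$.*

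*Proof.* The lower bound follows from $\min\{k,n/k\}\ge k^\epsilon$. For the upper bound, take $m=\lceil\sqrt{5C_0nkL}\rceil$, $b=\lceil4n/m\rceil$ and $\bar\ell=n$. For large $n$ we have $b\le5n/m$ and $4b\le n/(10k)$, so Theorem 1 applies. ∎

## 4. CONCLUDING REMARK

For separated jumps and Gaussian measurements, the choice of $B$ decides whether the smoother of [1] can reliably preserve edges from undersampled data, and (2) is the best order that any choice achieves for $k\le n^{1-\epsilon}$.

The constants have not been optimized, and the proof gives a very small $\delta_0$. For nonzero $B$ of less than maximal rank, Theorem 2 excludes preservation but leaves open correct locations with biased heights. It does not cover parameters that depend on $y$, or post-processing of the minimizer.

## Appendix

**Fact 2** (Gaussian bridges and matrices).

*(a) A bridge pinned at $T$ is the linear interpolant of its values on $T\cup T'\cup\{0,n\}$ plus an independent bridge pinned at $T\cup T'$. Its pieces between pins are independent. Its variance at distances $\alpha,\alpha'$ from the neighboring pins is $\alpha\alpha'/(\alpha+\alpha')$. On a piece of length $\ell$, its maximum modulus exceeds $t$ with probability at most $2\exp(-2t^2/\ell)$.*

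*(b) [20] The singular values of a standard Gaussian $N\times k$ matrix, $k\le N$, are within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$.*

**Fact 3** (VC inequality [21, Section 8.3]). *For independent $\xi_1,\dots,\xi_N$ and a class of sets of VC dimension at most $V$,*

$$\mathbb E\sup_E\Big|\sum_i\big(1_E(\xi_i)-\mathbb P(\xi_i\in E)\big)\Big|\le C\sqrt{VN}.$$

The usual proof, by symmetrization and chaining, does not use identical distributions. Half-spaces in $\mathbb R^V$ have VC dimension $V+1$. By Sauer's lemma, Boolean combinations of boundedly many classes of dimension $O(V)$ have dimension $O(V)$.

We also use the Paley–Zygmund inequality in the following form. If $\xi_l$ are independent signs or standard Gaussians and $F^2=\sum_l\|f_l\|^2$, then $\mathbb E\|\sum_l\xi_lf_l\|^4\le3F^4$, and hence

$$\mathbb P\Big(\big\|\textstyle\sum_l\xi_lf_l\big\|\ge F/2\Big)\ge3/16.\tag{8}$$

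### A. Proofs of Propositions 1–3

**Proposition 1.** Write $x=\alpha\mathbf 1+\sum_jz_j\mathbf 1_{>j}$. Minimizing over $\alpha$ gives (a), and shows that (3) is equivalent to $Q\preceq X^{\mathsf T}X$. Given this inequality, $M=(X^\dagger)^{\mathsf T}QX^\dagger+I-XX^\dagger$ has the properties in (b). The converse is immediate.

For (c), $X$ is unchanged if each $\mathbf 1_{>j}$ is centered, and the restriction of $A$ to $\mathbf 1^\perp$ is independent of $U$. The centered steps have inner products $\min\{i,j\}-ij/n$, which is the bridge covariance. ∎

**Proposition 2.** Almost surely, every set of at most $d$ columns of $X$ is linearly independent. Put

$$\Gamma(z):=\min_v\Big[\mu\|v\|_1+\tfrac12(z-v)^{\mathsf T}Q(z-v)\Big].$$

A vector $v$ attains the minimum if and only if $Q(z-v)\in\mu\,\partial\|v\|_1$. The convex function $\Gamma$ is touched from above at $z$ by the quadratic belonging to this $v$. So $\Gamma$ is differentiable, and $\pi(z):=\nabla\Gamma(z)/\mu=Q(z-v)/\mu$ satisfies $\|\pi(z)\|_\infty\le1$.

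The reduced cost is $J=f+\mu\|\cdot\|_1$, where $f=\frac12\|U^{\mathsf T}y-X\cdot\|^2-\Gamma$ is a maximum of convex quadratics. Thus $z$ is optimal if and only if

$$w(z):=\pi(z)+X^{\mathsf T}(U^{\mathsf T}y-Xz)/\mu\in\partial\|z\|_1.\tag{9}$$

Also $X_S^{\mathsf T}\hat r=0$, and $\hat r$ is independent of $\hat z$. For $j\notin S$, $\langle X_j,\hat r\rangle$ is a nondegenerate centered Gaussian.

(a) The choice $v_S=\hat z_S-\mu\beta$, $v_{S^c}=0$ shows that $\pi(\hat z)=p$. So (9) holds, with $|w_j(\hat z)|<1$ off $S$. Convexity of $f$ gives

$$J(z)-J(\hat z)\ge\mu\big(\|z\|_1-\langle w(\hat z),z\rangle\big),$$

so all minimizers are supported in $S$. Among vectors supported in $S$, $\pi$ is constant near $\hat z$, and $J$ has Hessian $X_S^{\mathsf T}X_S\succ O$ there. The minimizer is therefore unique.

(b) Preservation forces $\pi_S(\hat z)=s$. If $|\pi_j(\hat z)|<1$ for all $j\notin S$, then $v$ is supported in $S$, so $\pi(\hat z)$ is a combination of the columns $Q_i$, $i\in S$. This contradicts the hypothesis.

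Let $j$ be the first index outside $S$ with $|\pi_j(\hat z)|=1$. It is a function of $\hat z$. By (9) we need $\pi_j(\hat z)\langle X_j,\hat r\rangle\le0$, which has probability $1/2$ given $\hat z$.

(c) If $B=O$, a minimizer with pattern $(S,s)$ has $w=p+X^{\mathsf T}\hat r/\mu$, where $p$ is given by (4) for $M=I$. If $|p_j|\ge1$ for some $j\notin S$, we again need $p_j\langle X_j,\hat r\rangle\le0$.

Now let $M\succ O$. Since $w(z)\in\operatorname{ran}X^{\mathsf T}$, the edges can be located only if the polyhedron $\{u:X_S^{\mathsf T}u=s,\ \|X^{\mathsf T}u\|_\infty\le1\}$ is nonempty. Let $u^*$ minimize $u^{\mathsf T}M^{-1}u$ on it, and put $p^*=X^{\mathsf T}u^*$. The KKT conditions give $u^*=MX\beta^*$, where $-\beta_j^*p_j^*=|\beta^*_j|$ for $j\notin S$.

If $z$ has pattern $(S,s)$ and $|z_i|>\mu|\beta_i^*|$ on $S$, then $v=z-\mu\beta^*$ shows that $\pi(z)=p^*$. On the other hand, (9) shows that every minimizer with pattern $(S,s)$ satisfies

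$$z_S=\hat z_S-\mu(X_S^{\mathsf T}X_S)^{-1}\big(s-\pi_S(z)\big).$$

The last term is bounded independently of the jumps. So, with probability tending to one, any such minimizer has $|z_i|>\mu|\beta_i^*|$ on $S$. Then $\pi_S(z)=s$ and $z=\hat z$. ∎

**Proposition 3.** By Proposition 2(b),(c) and Fatou's lemma, the failure probabilities in question are at least half the probability that $I_d$ does not certify the pattern.

In (a), certification at $S=\{i\}$ requires $\langle X_{i+1}-X_i,X_i\rangle<0$. Given $X_i$, this has probability $\Phi\big(\|X_i\|/\sqrt{(n-i)(n-i-1)}\big)$, where $\Phi$ is the normal distribution function. Since $\mathbb E\|X_i\|^2=di(n-i)/n$ and $i\le n-i-1$, its mean is at most $\frac12+\sqrt{m/(2\pi n)}$.

In (b), let $i$ be the first of the two edges. Given $X_S$, the entry $p_{i+1}$ is Gaussian with mean $s_i$. So $|p_{i+1}|\ge1$ with probability at least $1/2$. ∎

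### B. Proof of Theorem 1

We exclude at most eight events, each of probability at most $\delta/8$. The constants $C$ do not depend on $C_0$, and $\eta$ denotes quantities that can be made arbitrarily small by enlarging $C_0$. Put

$$t_j:=\operatorname{dist}(j,S),\qquad\gamma_j:=\min\{1,t_j/(2b)\}.$$

**Step 1: The law of $Q$.** Write $M_e=V_eV_e^{\mathsf T}$, where $V_e$ has orthonormal columns and depends only on $X^{(e)}_{T_e}$. By Fact 2(a), the rows of $Z^{(e)}:=V_e^{\mathsf T}X^{(e)}$ are independent bridges pinned at $T_e$. Since $|T_e|\le m/8+1$, their number lies in $[m/4,m/2]$. Stack the two independent blocks into $Z$, so that $Q=Z^{\mathsf T}Z$.

The distances $\alpha_0,\alpha_1$ from an edge $i$ to the two grids add up to $b$. The entries of $Z_i^{(e)}$ have variance $\omega_{e,i}=\alpha_e(2b-\alpha_e)/(2b)$. Hence

$$b/2\le\omega_{0,i}+\omega_{1,i}\le b,\qquad\omega_{e,i}\in\{0\}\cup[1/2,\infty).\tag{10}$$

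Both grids separate distinct edges. Therefore $Z_S^{(e)}=G_e\operatorname{diag}(\sqrt{\omega_{e,i}})$ with independent standard Gaussian matrices $G_e$. By Fact 2(b), we may assume that their singular values lie in $[\sqrt m/4,\sqrt m]$. With $\nu:=Z_S\beta$, this gives

$$Q_{SS}\succeq\frac{mb}{32}I,\qquad\|\nu\|^2=s^{\mathsf T}Q_{SS}^{-1}s\le\frac{32k}{mb}\le\frac{32}{C_0b^2L}.\tag{11}$$

Note that $p=Z^{\mathsf T}\nu$.

**Step 2: Both grids contribute with the correct sign.** Fix $i\in S$. Write $Z_i=Y_0+Y_1$ according to the two blocks, and abbreviate $\omega_e=\omega_{e,i}$. Let $P$ project onto the span of $Z_{S\setminus i}$. Let $\nu'$ be the analogue of $\nu$ for $S\setminus i$; it also obeys the norm bound in (11). Then

$$\nu=\nu'+\beta_i(I-P)Z_i,\qquad\beta_i=\frac{s_i-\langle Z_i,\nu'\rangle}{\|(I-P)Z_i\|^2}.$$

The vectors $Y_e$ are independent of $(P,\nu')$. By Gaussian tail bounds we may assume, for all $i$ and $e$, that

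$$|\langle Y_e,\nu'\rangle|\le C\sqrt{\omega_eL}\,\|\nu'\|,\qquad\|PY_e\|^2\le C\omega_ekL.$$

By (6), (10) and (11), these imply $|\langle Y_e,\nu'\rangle|\le\eta\omega_e/b$ and $|\langle PY_e,PZ_i\rangle|\le\eta m\omega_e$. Since $m\omega_e/16\le\|Y_e\|^2\le m\omega_e$, we get

$$m\omega_e/32\le\langle Y_e,(I-P)Z_i\rangle\le2m\omega_e.$$

Summing over $e$ gives $mb/64\le\|(I-P)Z_i\|^2\le2mb$. Consequently

$$\frac1{4mb}\le s_i\beta_i\le\frac{96}{mb},\qquad s_i\langle Y_e,\nu\rangle\ge\Big(\frac1{128}-\eta\Big)\frac{\omega_e}b\ge0.\tag{12}$$

The two numbers $s_i\langle Y_e,\nu\rangle$ add up to $s_ip_i=1$.

**Step 3: The margin of the certificate.** Condition on $Z_S$. If $t_j\ge2b$, then $Z_j$ has conditional mean zero. Otherwise let $i$ be the nearest edge. The conditional mean of $Z_j$ is then $\lambda_0Y_0+\lambda_1Y_1$ with $0\le\lambda_e\le1-\gamma_j$. By (12), in both cases

$$|\mathbb E[p_j\mid Z_S]|\le1-\gamma_j.$$

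The conditional variance of $p_j$ is at most $2b\gamma_j\|\nu\|^2\le64k\gamma_j/m$. So $p_j$ deviates from its mean by more than $\gamma_j/2$ with probability at most $2\exp(-m\gamma_j/(512k))$.

Over $1\le t_j<2b$, these probabilities sum to at most $4k\sum_{t\ge1}\exp(-C_0Lt/1024)\le\delta/8$. For the other indices, (6) gives both $m/k\ge C_0L$ and $m/k\ge2\sqrt{C_0n/k}$. Hence $m/k\ge\sqrt{C_0}\log(n/\delta)$, and their sum is also at most $\delta/8$. We may thus assume that

$$|p_j|\le1-\gamma_j/2\qquad(j\notin S).\tag{13}$$

**Step 4: The noise.** The residual $\hat r$ is determined by $(X_S,U^{\mathsf T}\varepsilon)$ and is orthogonal to the columns of $X_S$. Given these variables, $X^{\mathsf T}\hat r=\|\hat r\|W$, where $W$ is a bridge pinned at $S$. Using $\operatorname{Var}W_j\le t_j$ and Fact 2(a), we may assume that

$$\|\hat r\|\le2\sigma\sqrt m,\qquad|W_j|\le C\sqrt L\min\{t_j,\sqrt{\bar\ell}\}\le C\sqrt L\,\big(2b+\sqrt{\bar\ell}\big)\gamma_j.$$

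By (7) and (13), the second condition in (5) follows.

Given $A$, the error $\hat z_S-(Dx_\star)_S$ is Gaussian with covariance $\sigma^2(X_S^{\mathsf T}X_S)^{-1}\preceq\sigma^2Q_{SS}^{-1}$. We may assume that its entries have modulus at most $C\sigma\sqrt{L/(mb)}\le\mu/(mb)$. By (7) and (12), the first condition in (5) follows. Proposition 2(a) completes the proof. ∎

### C. Proof of Theorem 2

The first lemma says that a certificate must be nearly flat wherever another edge could be added.

**Lemma 1.** *Let $M$ certify $(S,s)$, with $u$ as in (4), and put*

$$N:=M-MX_SQ_{SS}^{-1}X_S^{\mathsf T}M\succeq O.\tag{14}$$

*For $S=\emptyset$, take $u=0$ and $N=M$. Let $i,i+1\notin S$ and $a:=X_{i+1}-X_i$. Suppose that $M$ certifies the four patterns obtained by adding one edge of either sign at $i$ or at $i+1$. Then*

$$|X_i^{\mathsf T}Na|\le a^{\mathsf T}Na,\qquad|\langle a,u\rangle|\le\frac{2\,a^{\mathsf T}Na}{X_i^{\mathsf T}NX_i}.$$

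*Proof.* Let $R=X^{\mathsf T}NX$. The Schur complement $R_{ii}$ is positive, and adding an edge at $i$ gives the certificates $p+(\pm1-p_i)R_i/R_{ii}$. Put $\lambda=R_{i+1,i}/R_{ii}$. Evaluating both certificates at $i+1$ yields $|p_{i+1}-\lambda p_i|+|\lambda|<1$. As $|p_i|<1$, it follows that $|\langle a,u\rangle|=|p_{i+1}-p_i|\le2(1-\lambda)$.

Exchanging $i$ and $i+1$ gives $R_{i,i+1}<R_{i+1,i+1}$. Therefore

$$0<(1-\lambda)R_{ii}=-X_i^{\mathsf T}Na\le R_{ii}-2R_{i,i+1}+R_{i+1,i+1}=a^{\mathsf T}Na.\qquad∎$$

**Step 1: Reductions.** Put $K:=\min\{k,n/k\}$, and let $K_0$ be a large absolute constant. It suffices to prove, for $k\le m-2$, that

(i) $m\ge c\sqrt n$ if $k=1$;

(ii) $m\ge c\sqrt{nk\log K}$ if $K\ge K_0$.

Indeed, $\mathcal C_k(h)$ increases with $k$. If $K<K_0$, then either $k<K_0$ and (i) suffices, or $m>k>n/K_0$. If $k>m-2$, the result for $m-2$ edges gives $m\ge cn$, which suffices because $k\log(2n/k)\le n$.

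We suppose that (i) or (ii) fails with a sufficiently small $c$. In both cases $m/n$ is then as small as we need. In case (ii), $m/n\le\sqrt{(\log K)/K}$.

**Step 2: Random patterns.** Put $\ell_0:=2\lfloor n/(8k+2)\rfloor\ge n/(10k)$. For $l=1,\dots,2k$, the $l$th *slot* consists of the even integers in $[(2l-1)\ell_0,2l\ell_0)$. Let $\mathcal I$ be the union of the slots, and call its elements *sites*. Then $|\mathcal I|\ge n/10$.

Draw sites $i_1,\dots,i_k$ uniformly, subject to lying in distinct slots. Independently draw uniform offsets $o_l\in\{0,1\}$ and signs $s_l$. Let $\Pi_l$ be the ordered list of the first $l$ edges $j_1,\dots,j_l$ with their signs, where $j_l:=i_l+o_l$. Each $\Pi_l$ is the pattern of a signal in $\mathcal C_k(h)$.

If $Q_{SS}$ is singular, at least half of the sign vectors lie outside its range. Proposition 2(b) and the hypothesis of the theorem therefore give

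$$\mathbb P(\Pi_l\text{ is not certified})\le4\delta_0\qquad(1\le l\le k).\tag{15}$$

For the statement about locating edges, replace $M$ by $I_d$ when $B=O$. Letting the jumps tend to infinity, Proposition 2(b),(c) and Fatou's lemma again give (15). The rest of the proof contradicts (15) for an arbitrary $M=M(A)\succeq O$.

**Step 3: Estimates uniform in $M$.** For $i\in\mathcal I$, put

$$\bar a_i:=(X_{i+2}-X_i)/2,\qquad a_i(g):=\bar a_i+g/\sqrt2.$$

Then $X_{i+1}-X_i=a_i(g_i)$, where the $g_i$ are independent standard Gaussian vectors, independent of the even-indexed columns. Below, $g$ is a fresh standard Gaussian vector. For $E\subset\mathcal I\times\mathbb R^d$, define

$$\Delta(E):=\frac1{|\mathcal I|}\Big|\sum_{i\in\mathcal I}\Big(1_E(i,g_i)-\mathbb P_g\big((i,g)\in E\big)\Big)\Big|.$$

**Lemma 2.** *With probability at least $1/2$, all of the following hold.*

*(a) $|\mathcal I|^{-1}\sum_{i\in\mathcal I}\bar a_i\bar a_i^{\mathsf T}\preceq CI$.*

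*(b) For every $d\times d$ matrix $N$, all but $|\mathcal I|/200$ sites satisfy $\|NX_i\|\ge c\sqrt{n/m}\,\|N\|_F$.*

*(c) $\Delta(E)\le C\sqrt{m/n}$ for every Boolean combination $E$ of membership of $i$ in a union of slots and at most six affine inequalities in $(X_i,\bar a_i,g)$.*

*(d) $\Delta(E_M)\le Cm/\sqrt n$ for every $M$, where $E_M:=\{(i,g):|X_i^{\mathsf T}Ma_i(g)|\le a_i(g)^{\mathsf T}Ma_i(g)\}$.*

*Proof.* We show that each assertion holds with probability at least $7/8$. Part (a) follows from $\sum_i\bar a_i\bar a_i^{\mathsf T}\preceq\frac12U^{\mathsf T}AA^{\mathsf T}U$ and Fact 2(b). For (c) and (d), condition on the even-indexed columns. As $k\le m$, the two classes have VC dimensions $O(m)$ and $O(m^2)$. Fact 3 and Markov's inequality apply.

For (b), take a small absolute constant $\alpha$, and put $\ell_1=\lfloor\alpha^2n/m\rfloor\ge1$ and $\tau=\alpha\sqrt{\ell_1}$. Split the integers in $[\ell_1,n-\ell_1]$ into residue classes modulo $2\ell_1$. Within one class, given all the columns $X_{i\pm\ell_1}$, the $X_i$ are independent Gaussians with covariance $(\ell_1/2)I$. Applying Fact 3 to slabs in each class and summing gives

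$$\mathbb E\sup_{\zeta\ne0}\#\{i:|\langle\zeta,X_i\rangle|\le\tau\|\zeta\|\}\le2\ell_1+2\alpha n+C\sqrt{mn\ell_1}\le C\alpha n.$$

Choose $\alpha$ so that this supremum is at most $|\mathcal I|/2000$ with probability at least $7/8$.

Given $N\ne O$, take $\zeta=N^{\mathsf T}g$. Suppose that $\|NX_i\|\le\tau\|N\|_F/8$. By (8) and Chebyshev's inequality, with probability at least $3/16-1/16$ we have $\zeta\neq0$ and $|\langle\zeta,X_i\rangle|\le\tau\|\zeta\|$. Averaging over $g$ shows that there are at most $8|\mathcal I|/2000$ such indices. ∎

From now on, fix $A$ as in Lemma 2.

**Step 4: Proof of (i).** The zero matrix certifies nothing, so let $M\ne O$. For a uniform site $i$ and fresh $g$, Lemma 2(a) gives

$$\mathbb E\,a_i(g)^{\mathsf T}Ma_i(g)\le C\operatorname{tr}M\le C\sqrt m\,\|M\|_F.$$

Given $i$, the variable $X_i^{\mathsf T}Ma_i(g)$ is Gaussian with standard deviation $\|MX_i\|/\sqrt2$. Markov's inequality, Lemma 2(b) and the bound on the Gaussian density give

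$$\mathbb P\big((i,g)\in E_M\big)\le0.1+0.005+Cm/\sqrt n.$$

By Lemma 2(d), at least half of the sites have $(i,g_i)\notin E_M$ when $m/\sqrt n$ is small. By Lemma 1, $\Pi_1$ is then uncertified with probability at least $1/8$. Averaging over $A$ contradicts (15) if $\delta_0<1/64$.

**Step 5: The last edges contribute little to the certificate.** We turn to (ii). Put

$$q:=K^{-1/6},\qquad c_0:=10^{-6},\qquad r:=\lfloor c_0/(16q)\rfloor,$$

and define $t$ by $1-\Phi(t)=q$. For large $K_0$ we have $t^2\asymp\log K$, $t^2+2\le\sqrt m$, $r\le k^{1/6}$ and $rq\ge c_0/32$. Moreover, the error in Lemma 2(c) is an arbitrarily small multiple of $q$.

Let $\chi$ be the probability, for our fixed $A$, that at least one of $\Pi_k,\Pi_{k-1},\Pi_{k-r}$ is uncertified. We will show that

$$\chi\ge c_0^2/64.\tag{16}$$

We may assume $\chi\le10^{-3}$.

Let $u^+,u,u^-$ be the vectors (4) of these three patterns. Let $S$ be the edge set of $\Pi_k$, let $f_1,\dots,f_k$ be the columns of $MX_SQ_{SS}^{-1}$, and put $F^2=\sum_l\|f_l\|^2$. Every $v\in\operatorname{ran}(MX_S)$ equals $\sum_l\langle X_{j_l},v\rangle f_l$. Hence $u^+=\sum_ls_lf_l$. If all three patterns are certified, the same expansion gives

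$$\|u^+-u\|,\ \|u^+-u^-\|\le2\sum_{l>k-r}\|f_l\|.\tag{17}$$

By exchangeability, $\mathbb E[1_{\{Q_{SS}\succ O\}}\|f_l\|/F]\le k^{-1/2}$. Apply (8) to the signs, and Markov's inequality twice. With probability at least $\frac3{32}-2\chi-0.02\ge0.07$, all three patterns are certified, $o_k=0$, and

$$\|u^+\|\ge\frac F2,\qquad\|f_k\|\le\frac{100F}{\sqrt k},\qquad\sum_{l>k-r}\|f_l\|\le\frac{100rF}{\sqrt k}\le\frac F{40}.$$

On this event, (17) gives $\|u\|\ge9F/20$ and $\|u-u^-\|\le\|u\|/4$. With $\bar u:=u^-/\|u^-\|$, it follows that

$$\langle\bar u,u\rangle\ge\|u\|/2,\qquad\|f_k\|\le250\|u\|/\sqrt k.$$

Let $N$ be the matrix (14) for $\Pi_{k-1}$. When $o_k=0$ we have $f_k=NX_i/(X_i^{\mathsf T}NX_i)$ with $i=i_k$. Given $\Pi_{k-1}$, this site is uniform on the union $\mathcal I'$ of the unoccupied slots, and $|\mathcal I'|\ge|\mathcal I|/2$. By Lemma 2(a),(b), after discarding a further probability $0.03$ we also have

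$$X_i^{\mathsf T}NX_i\ge c\sqrt{\frac{nk}m}\,\frac{\|N\|_F}{\|u\|}>0,\quad\ \bar a_i^{\mathsf T}N\bar a_i\le C\sqrt m\,\|N\|_F,\quad\ |\langle\bar a_i,u\rangle|\le C\|u\|.\tag{18}$$

Call $\Pi_{k-1}$ *regular* if it and $\Pi_{k-r}$ are certified, $\langle\bar u,u\rangle\ge\|u\|/2$, and at least $|\mathcal I|/100$ sites of $\mathcal I'$ satisfy (18). The event just constructed has probability at least $0.04$. Irregular patterns contribute at most $0.02$ to it. So $\Pi_{k-1}$ is regular with probability at least $0.02$.

**Step 6: A regular pattern has many bad extensions.** Fix a regular $\Pi_{k-1}$. Put

$$\rho_i(g):=\frac{a_i(g)^{\mathsf T}Na_i(g)}{X_i^{\mathsf T}NX_i},$$

with the value $\infty$ if the denominator vanishes.

Condition the fresh vector $g$ on $\langle g,\bar u\rangle\ge t$. Then $\langle g,u\rangle\ge t\|u\|/2$ with probability at least $1/2$. Also

$$\mathbb E\,g^{\mathsf T}Ng\le\operatorname{tr}N+(t^2+2)\|N\|_F\le2\sqrt m\,\|N\|_F,$$

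so $g^{\mathsf T}Ng\le8\sqrt m\,\|N\|_F$ with probability at least $3/4$. Since $t$ is large, for each site satisfying (18) the following hold together with unconditional probability at least $q/4$:

$$\langle g,\bar u\rangle\ge t,\qquad\langle a_i(g),u\rangle\ge t\|u\|/4,\tag{19}$$

$$\rho_i(g)\le\kappa:=Cm\|u\|/\sqrt{nk}.$$

The last condition involves of order $m^2$ parameters, so Lemma 2(c) does not apply to it directly. We replace it by an average of simpler conditions. For independent $\zeta,\zeta'\sim\mathcal N(0,N)$,

$$\mathbb P_{\zeta,\zeta'}\Big(|\langle\zeta,a_i(g)\rangle|<\sqrt\kappa\,|\langle\zeta',X_i\rangle|\Big)=\varphi(\rho_i(g)),\qquad\varphi(\rho):=\frac2\pi\arctan\sqrt{\frac\kappa\rho}.$$

For fixed $\zeta,\zeta'$, this event intersected with (19) and $\{i\in\mathcal I'\}$ is covered by Lemma 2(c). Average that bound over $\zeta,\zeta'$. Since $\varphi\ge1/2$ on $[0,\kappa]$, we obtain

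$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I'}1\{g_i\text{ satisfies (19)}\}\,\varphi(\rho_i(g_i))\ge\frac q{800}-C\sqrt{\frac mn}\ge\frac q{1000}.$$

Lemma 2(c) also gives, for every unit vector $v$,

$$\#\{i\in\mathcal I:\langle g_i,v\rangle\ge t\}\le2q|\mathcal I|.\tag{20}$$

So the terms with $\varphi<1/4000$ contribute at most $q/2000$. At least $q|\mathcal I|/2000$ sites of $\mathcal I'$ therefore satisfy (19) with $g=g_i$ and have $\rho_i(g_i)\le C\kappa$.

Because (ii) fails with a small $c$, we have $2C\kappa<t\|u\|/4$. Each of these sites violates the conclusion of Lemma 1, so one of its four choices of offset and sign is uncertified.

For $k-r<l\le k$, let $\mathcal E_l$ be the event that $\Pi_{k-r}$ is certified, $\Pi_k$ is not, and $\langle g_{i_l},\bar u\rangle\ge t$. We have shown that

$$\mathbb P(\mathcal E_k)\ge0.02\cdot\frac q{2000}\cdot\frac14\ge c_0q.$$

**Step 7: Conclusion.** The vector $\bar u$ depends only on $\Pi_{k-r}$, and the last $r$ edges are exchangeable. Hence $\mathbb P(\mathcal E_l)\ge c_0q$ for each of them. By (20), $\mathbb P(\mathcal E_l\cap\mathcal E_{l'})\le(4q)^2$ for $l\ne l'$. Bonferroni's inequality gives

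$$\chi\ge rq\,(c_0-8rq)\ge c_0^2/64,$$

which is (16).

This holds on an event of probability at least $1/2$ for $A$, whereas (15) gives $\mathbb E\chi\le12\delta_0$. Choosing $\delta_0<c_0^2/1536$ yields a contradiction. ∎
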